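\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A short proof of log-concavity of the posterior signal count\\
in two-component Bayesian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a two-component mixture whose weight has a $\mathrm{Beta}(\alpha,\beta)$
prior with $\alpha,\beta\ge1$, the number of signal observations has a
log-concave posterior. \citet{M} derived this theorem from Newton's
inequalities and the log-concavity of the Beta--Binomial law. We give a
one-paragraph induction that uses neither. After a rescaling of the likelihood
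ratios, the posterior lies below a straight line that touches it at a
prescribed point, and log-concavity at that point follows. The proof needs no
facts about roots of polynomials, and it avoids the quadratic expansion on
which the classical inductive proofs rest. It also determines the case of
equality. Newton's inequalities for positive numbers come out as the case of
the uniform prior.
\end{abstract}

\section{Introduction}

Consider a sample $X=(x_1,\dots,x_n)$ in which each observation comes from a
known signal density $f$ or a known null density $g$. A weight
$w\sim\mathrm{Beta}(\alpha,\beta)$ is drawn first. Given $w$, the observations
are independent, and each is drawn from $f$ with probability $w$ and from $g$
otherwise. Let $N_f$ be the number drawn from $f$, and write
\[
 t_i=\frac{f(x_i)}{g(x_i)}\in(0,\infty),\qquad \pi_k=P(N_f=k\mid X).
\]
Theorem~1 of \citet{M} states that $\pi_0,\dots,\pi_n$ is log-concave, and
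hence unimodal, whenever $\alpha,\beta\ge1$. For $\alpha=\beta=1$ this is the
same statement as Newton's inequalities for $t_1,\dots,t_n$, so a
self-contained proof has to establish those as well.

Two standard methods lead to the theorem.
\begin{itemize}
\item \textbf{Real roots.} This is the method of \citet{M}. One reduces
$\prod_i(1+t_iz)$ to a quadratic by $n-2$ differentiations and a reversal,
checks that each operation keeps the roots real, computes the surviving
coefficients, and reads Newton's inequalities from the discriminant
\citep[see also][\S4.3]{HLP}. The prior then requires a second argument, which
shows that the Beta--Binomial law is log-concave, and the two inequalities are
multiplied.
\item \textbf{Induction with expansion.} Newton's inequalities can also be
proved by adding one variable at a time \citep[\S2.22]{HLP}. \citet{Kurtz} and
\citet{Sagan} treat general two-term recurrences in this way, and \citet{Salas}
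gives a recent coefficientwise version. One substitutes the recurrence into the
desired inequality, expands, and regroups the products so that three quadratic
inequalities for the previous row can be applied. Appendix~\ref{app} shows what
this amounts to in the present model.
\end{itemize}
For the uniform prior, the induction step is also a special case of the
convolution theorem of \citet{Liggett}. The short proof of that theorem by
\citet{Gurvits} relies on the Alexandrov--Fenchel inequalities.

The second method is the closest to ours, and we take from it the induction and
the recurrence. Our contribution is the induction step, where the expansion and
the three quadratic inequalities are replaced by the fact that no term of a
sequence exceeds its maximum. The device that allows this, exponential tilting
or equivalently comparison with a geometric sequence, is a standard one. For
instance, \citet[Remark~1.1]{WY} use geometric sequences to obtain necessary
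conditions for a linear map to preserve log-concavity. We are not aware of an
earlier proof of the theorem, or of Newton's inequalities, that uses it as we
do.

The paper proceeds as follows:
\begin{enumerate}
\item Section~\ref{sec:post} derives the posterior and its recurrence from the
model;
\item Section~\ref{sec:main} proves the theorem and then finds the case of
equality;
\item Section~\ref{sec:gen}, which the theorem does not need, applies the same
step to other recurrences.
\end{enumerate}
None of the cited results is used in the proofs.

\section{Exact posterior for 2-component mixtures}\label{sec:post}

The prior probability that the signal observations are exactly those in a given
set $A$ of size $k$ is
\[
 \mathbb E\big[w^k(1-w)^{n-k}\big]
 =\frac{\Gamma(k+\alpha)\,\Gamma(n-k+\beta)}
       {B(\alpha,\beta)\,\Gamma(n+\alpha+\beta)},
\]
and the likelihood of $A$ is proportional to $\prod_{i\in A}t_i$. Summing over
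the sets of size $k$ gives
\begin{equation}\label{eq:q}
 \pi_k\ \propto\ q_k:=e_k(t_1,\dots,t_n)\,\Gamma(k+\alpha)\,\Gamma(n-k+\beta)>0,
 \qquad 0\le k\le n,
\end{equation}
where $e_k$ is the $k$-th elementary symmetric polynomial.

Let $p_0,\dots,p_{n-1}$ be the weights \eqref{eq:q} for the first $n-1$
observations, and put $p_{-1}=p_n=0$. The identities
\[
 e_k(t_1,\dots,t_n)=e_k(t_1,\dots,t_{n-1})+t_n\,e_{k-1}(t_1,\dots,t_{n-1})
 \quad\text{and}\quad \Gamma(x+1)=x\,\Gamma(x)
\]
give
\begin{equation}\label{eq:rec}
 q_k=(n-k+\beta-1)\,p_k+t_n\,(k+\alpha-1)\,p_{k-1},\qquad 0\le k\le n.
\end{equation}

\begin{remark}[Posterior of the weight]
Given $X$ and $N_f=k$, the weight has the law
$\mathrm{Beta}(k+\alpha,n-k+\beta)$. Its posterior is therefore the mixture of
these laws with weights $\pi_k$, as in \citet{M}, and iterating \eqref{eq:rec}
computes the mixture in $O(n^2)$ operations. Up to normalisation,
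\eqref{eq:rec} is the forward recursion used by \citet{vES}, specialised to a
Beta prior.
\end{remark}

\section{Structural properties of the count posterior}\label{sec:main}

A positive sequence is log-concave exactly when the ratios of its consecutive
terms are non-increasing. These ratios are then first above $1$, next equal to
$1$, and finally below $1$, where any of the three stretches may be empty. So
the sequence is unimodal, its modes are contiguous, and
\begin{equation}\label{eq:tie}
 \text{two equal neighbouring terms are both maximal.}\tag{$*$}
\end{equation}

\begin{theorem}[Log-concavity and unimodality; \citealp{M}]\label{thm}
If $\alpha,\beta\ge1$ and $t_1,\dots,t_n>0$, then
\begin{equation}\label{eq:lc}
 \pi_{m-1}\pi_{m+1}\le\pi_m^2,\qquad m=1,\dots,n-1.
\end{equation}
In particular, the posterior of $N_f$ is unimodal and its modes are contiguous.
For $\alpha=\beta=1$ one has $\pi_k\propto e_k(t_1,\dots,t_n)/\binom nk$, and
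\eqref{eq:lc} is Newton's inequality.
\end{theorem}

\begin{proof}
We use induction on $n$, for all positive likelihood ratios at once. For $n=1$
there is nothing to prove. Let $n\ge2$ and fix $m$. Multiplying every $t_i$ by
$c>0$ multiplies $p_k$ and $q_k$ by $c^k$, which does not affect the claim
$q_{m-1}q_{m+1}\le q_m^2$. Taking $c=p_{m-1}/p_m$, we may thus assume that
$p_{m-1}=p_m=:M$. By the induction hypothesis and \eqref{eq:tie}, $p_k\le M$
for all $k$. Since $\alpha,\beta\ge1$, the coefficients in \eqref{eq:rec} are
nonnegative, so
\begin{equation}\label{eq:line}
 q_k\le L(k):=M\big[(n-k+\beta-1)+t_n(k+\alpha-1)\big],\qquad 0\le k\le n,
\end{equation}
with equality at $k=m$. The function $L$ is affine, and therefore
\begin{equation}\label{eq:end}
 \sqrt{q_{m-1}q_{m+1}}\ \le\ \frac{q_{m-1}+q_{m+1}}2
 \ \le\ \frac{L(m-1)+L(m+1)}2\ =\ L(m)\ =\ q_m .
\end{equation}
This proves \eqref{eq:lc}, and with it the claim about modes. For
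$\alpha=\beta=1$, \eqref{eq:q} reads $q_k=n!\,e_k/\binom nk$.
\end{proof}

\begin{remark}[An example]
Take $\alpha=1$, $\beta=4$, $(t_1,t_2,t_3)=(4,6,4)$ and $m=1$. Then
$(p_0,p_1,p_2)=(120,240,288)$, so $c=1/2$. After rescaling, the likelihood
ratios are $(2,3,2)$, and the line touches the weights at $k=1$ as it should:
\begin{center}
\begin{tabular}{lrrrr}
\toprule
$k$    & 0   & 1   & 2   & 3\\
\midrule
$p_k$  & 120 & 120 & 72  & 0\\
$q_k$  & 720 & 840 & 768 & 432\\
$L(k)$ & 720 & 840 & 960 & 1080\\
\bottomrule
\end{tabular}
\end{center}
\end{remark}

\begin{remark}[Role of the prior]
The hypothesis $\alpha,\beta\ge1$ enters only through the signs of two
coefficients in \eqref{eq:rec}, namely $t_n(\alpha-1)$ at $k=0$ and $\beta-1$
at $k=n$. It cannot be weakened. If all $t_i=1$, then
\[
 \frac{\pi_1^2}{\pi_0\pi_2}
 =\frac{2n}{n-1}\cdot\frac{\alpha}{\alpha+1}\cdot\frac{n+\beta-2}{n+\beta-1}
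 \ \longrightarrow\ \frac{2\alpha}{\alpha+1}\qquad(n\to\infty),
\]
so \eqref{eq:lc} fails for large $n$ when $\alpha<1$. The case $\beta<1$ is
symmetric.
\end{remark}

The chain \eqref{eq:end} also shows when the inequality is strict.

\begin{corollary}[The case of equality]
Under the hypotheses of Theorem~\ref{thm}, equality holds in \eqref{eq:lc} at a
given $m$ if and only if $\alpha=\beta=1$ and $t_1=\dots=t_n$.
\end{corollary}

\begin{proof}
If $\alpha=\beta=1$ and all $t_i=t$, then $q_k=n!\,t^k$ and equality holds. For
the converse we use induction on $n\ge2$ and rescale as before, which changes
neither condition. Equality in \eqref{eq:end} gives
$L(m-1)=q_{m-1}=q_{m+1}=L(m+1)$. The slope of $L$ is $M(t_n-1)$, so $t_n=1$.
Comparing \eqref{eq:rec} with \eqref{eq:line} at $k=m\mp1$ then gives
\[
 (m+\alpha-2)(M-p_{m-2})=0,\qquad (n-m+\beta-2)(M-p_{m+1})=0 .
\]
If $n=2$, then $m=1$ and $p_{-1}=p_2=0$. Hence $\alpha=\beta=1$ and
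$t_1=p_1/p_0=1=t_2$. If $n\ge3$, then $m\ge2$ or $m\le n-2$, so $p_{m-2}=M$ or
$p_{m+1}=M$. In either case three consecutive $p_k$ equal $M$. By induction,
$\alpha=\beta=1$ and $t_1=\dots=t_{n-1}$. Their common value is
$p_m/p_{m-1}=1=t_n$.
\end{proof}

\section{Generalization to non-affine coefficients}\label{sec:gen}

The bound in \eqref{eq:line} does not have to be a straight line. It is enough
that it be log-concave.

\begin{proposition}
Let $p_0,\dots,p_{n-1}$ be positive and log-concave, and put $p_{-1}=p_n=0$.
Let $u_k,v_k\ge0$ for $0\le k\le n$, and suppose that $\ell_c(k):=u_k+c\,v_k$
satisfies $\ell_c(m-1)\,\ell_c(m+1)\le\ell_c(m)^2$ for all $c>0$ and
$1\le m\le n-1$. Then $q_k:=u_kp_k+v_kp_{k-1}$ satisfies
$q_{m-1}q_{m+1}\le q_m^2$ for $1\le m\le n-1$.
\end{proposition}

\begin{proof}
Fix $m$ and put $c=p_{m-1}/p_m$. The log-concave sequence $c^kp_k$ takes the
same value $M$ at $m-1$ and $m$, so it is bounded by $M$, by \eqref{eq:tie}.
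Hence $0\le c^kq_k\le M\ell_c(k)$, and $c^mq_m=M\ell_c(m)$. It follows that
\[
 c^{2m}q_{m-1}q_{m+1}\le M^2\ell_c(m-1)\,\ell_c(m+1)
 \le M^2\ell_c(m)^2=c^{2m}q_m^2 .\qedhere
\]
\end{proof}

\begin{remark}[The classical criteria]
The hypothesis holds for concave $u$ and $v$, the setting of \citet{Kurtz}. It
also holds under the conditions of \citet{Sagan}: that $u$ and $v$ are
log-concave and $u_{m-1}v_{m+1}+u_{m+1}v_{m-1}\le2u_mv_m$. Indeed, these say
that $\ell_c(m)^2-\ell_c(m-1)\ell_c(m+1)$ has nonnegative coefficients as a
polynomial in $c$.
\end{remark}

\section{Conclusion}

The count posterior is log-concave because adding an observation acts on it by
a two-term recurrence with nonnegative affine coefficients. One rescaling turns
this recurrence into a linear bound, and the inequality
$\sqrt{xy}\le(x+y)/2$ finishes the proof. The data and the prior are handled in
the same step, for all real $\alpha,\beta\ge1$ and all positive likelihood
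ratios.

\appendix
\section{The classical induction step}\label{app}

For comparison, we carry out the expansion method on \eqref{eq:rec}. Put
$a=n-m+\beta-1$, $b=m+\alpha-1$ and $t=t_n$, so that $a,b\ge1$. Substituting
the recurrence at $m-1$, $m$ and $m+1$, multiplying out and regrouping gives
\begin{align*}
 q_m^2-q_{m-1}q_{m+1}
 ={}&(a^2-1)\big(p_m^2-p_{m-1}p_{m+1}\big)
     +t^2(b^2-1)\big(p_{m-1}^2-p_{m-2}p_m\big)\\
    &+t(a-1)(b-1)\big(p_{m-1}p_m-p_{m-2}p_{m+1}\big)
     +\big(p_m-t\,p_{m-1}\big)^2 .
\end{align*}
The first two terms are nonnegative by the induction hypothesis. The third
needs the further inequality $p_{m-2}p_{m+1}\le p_{m-1}p_m$, obtained by
multiplying two instances of that hypothesis. The proof of Theorem~\ref{thm}
uses neither this identity nor this further inequality.

\end{document}
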